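\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Fermi Sets at the cost of sorting: Complete fermionic features in $\Theta(N\log N)$ operations in any fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fermi Sets wavefunction is built from symmetric features that identify the configuration of $N$ particles, and from a \emph{signature encoder}, a list of continuous antisymmetric functions that vanish together only at collisions. In three dimensions, the fastest known encoders take about $N^2$ operations. We prove that in every fixed dimension $d$, both ingredients can be evaluated with $O(N\log N)$ exact arithmetic operations and comparisons, and that this order is optimal for algebraic computation trees. Our features are explicit and real, have $O(N)$ components, and can be given any fixed number of continuous derivatives. The encoder consists of weighted Jordan--Wigner signs of $(d-1)(N-1)+1$ shifted lattices, all obtained in one sweep. The resulting architecture approximates every continuous fermionic wavefunction uniformly on a compact domain. The operation count concerns the features; the size of the trainable readout depends on the target. For a wavefunction computable in $T$ operations, exact symmetric factors at any collision-free configuration can be computed from the features in $T+O(N\log N)$ operations.
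\end{abstract}

\maketitle

Neural wavefunctions give some of the most accurate variational energies available for interacting electrons in continuous space \cite{pfau2020,hermann2020,psiformer}. They usually obtain Fermi statistics from determinants, at a cost of order $N^3$ each for $N$ particles. This has prompted a search for cheaper antisymmetric layers, based on pairwise products \cite{pang2022,ye2024} or on sorting \cite{sortlet,dym2025}. Behind that search lies a basic question: how much computation does it take to build exact antisymmetry into a continuous architecture, without excluding any wavefunction?

Fu's Fermi Sets \cite{fu2025,fu2026} make the question concrete. With $\bm R=(\bm r_1,\dots,\bm r_N)$ and $\bm r_i\in\mathbb R^d$, the wavefunction is
\begin{equation}
\psi(\bm R)=\sum_{k=1}^K\rho_k\big(\bm\xi(\bm R)\big)\,\eta_k(\bm R).
\label{eq:ansatz}
\end{equation}
The features $\bm\xi$ are symmetric and identify the configuration, and the readouts $\rho_k$ are unconstrained networks. The cores $\eta_k$ are continuous and antisymmetric. They form a \emph{signature encoder} if their only common zeros are the collisions $\bm r_i=\bm r_j$. Fixed cores need this property for uniform approximation of all wavefunctions, since Eq.~\eqref{eq:ansatz} vanishes wherever they all do.

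In one dimension a single sort gives an encoder. In two dimensions the complex Vandermonde determinant is an encoder, and fast polynomial arithmetic evaluates it in $O(N\log^2N)$ operations. For $d\ge3$, Ref.~\cite{fu2026} uses the Vandermonde determinants of $dN+1$ one-dimensional projections introduced by Ye \emph{et al.}~\cite{ye2024}, at a total cost of $O(N^2\log^2N)$. One cannot save much by using fewer projections. Given $(d-1)(N-1)$ directions, split them into $N-1$ groups of $d-1$, and choose $\bm r_{i+1}-\bm r_i$ orthogonal to the $i$th group with length $3^i$. This configuration has no collision, yet every projection has a tie. With order $N$ cores, each depending on all $N$ particles, quadratic cost seems hard to avoid.

In this work we show that it can be avoided. Our starting point is the observation in Ref.~\cite{fu2026} that on a lattice, in any dimension, one Jordan--Wigner sign is an encoder. In the continuum this sign jumps when a particle crosses a cell wall. We therefore use about $(d-1)N$ slightly shifted lattices, so that at least one has no particle near a wall. Unlike projections, shifted lattices share nearly all of their computation: over the entire family, each particle changes cell at most $d-1$ times.

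Throughout, $N\ge2$, and the dimension $d\ge1$ and a smoothness order $p\ge0$ are fixed. An \emph{operation} is one exact real arithmetic step, square root, comparison, or memory access. Memory addresses may depend on the input only through the outcomes of comparisons. Constants in operation counts depend only on $d$ and $p$. We write $\delta(\bm R)=\min_{i<j}|\bm r_i-\bm r_j|$, and $\mathcal F=\{\delta>0\}$ for the set of collision-free configurations.

\begin{theorem}\label{thm:main}
Let $K=(d-1)(N-1)+1$ and $m=d(d+1)(2N-1)$. There are explicit maps $\bm\eta:\mathbb R^{dN}\to\mathbb R^K$ and $\bm\xi:\mathbb R^{dN}\to\mathbb R^m$ with the following properties.

(i) $\bm\eta$ is antisymmetric and $\bm\xi$ is symmetric. Both are $C^p$ on all of $\mathbb R^{dN}$ and vanish at collisions.

(ii) $\bm\eta$ is a signature encoder, with
\begin{equation*}
\Big(\frac{\delta}{2\sqrt d}\Big)^{p+1}\le\max_k|\eta_k|\le\Big(\frac{\delta}{\sqrt d}\Big)^{p+1}.
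\end{equation*}

(iii) Every $\bm R\in\mathcal F$ can be recovered from $\bm\xi(\bm R)$, up to permutation, in $O(N\log N)$ operations.

(iv) For every $\bm R$, all components of $\bm\eta$ and $\bm\xi$ together can be evaluated in $O(N\log N)$ operations.
\end{theorem}

We first construct the two maps, and then establish their smoothness and cost. After that we prove that they make Eq.~\eqref{eq:ansatz} universal, and that $N\log N$ cannot be improved.

Every cutoff below is made from one nondecreasing $C^p$ function $\theta$. It equals $0$ for $x\le0$ and $1$ for $x\ge1$, and on $[0,1]$ it is the polynomial proportional to $\int_0^x y^p(1-y)^p\,dy$.

\emph{From the continuum to a hard-core gas---}
Particles can come arbitrarily close, so no fixed lattice separates them. We first change coordinates so that they are at least one unit apart. Let $\bm R\in\mathcal F$. For a pair $e=\{i,j\}$ put $D_e=|\bm r_i-\bm r_j|$, and define
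\begin{align}
\omega_e&=1-\theta\Big(\sum_f\theta\big(D_e/D_f-1\big)\Big),
\label{eq:omega}\\
\ell&=\frac1{2\sqrt d}\,\frac{\sum_e\omega_eD_e}{\sum_e\omega_e},
\label{eq:ell}
\end{align}
where the sums run over all pairs. A closest pair has $\omega_e=1$, and any pair with $D_e\ge2\delta$ has $\omega_e=0$. Hence $\ell$ is a symmetric $C^p$ function on $\mathcal F$, and
\begin{equation}
\frac{\delta}{2\sqrt d}\le\ell\le\frac{\delta}{\sqrt d}.
\label{eq:ellbound}
\end{equation}

Write $\bm r_i=(x_i^1,\dots,x_i^d)$. We replace each coordinate by its smoothed rank,
\begin{equation}
u_i^a=\sum_{j=1}^N\theta\Big(\frac{x_i^a-x_j^a}{\ell}\Big)\in[0,N-1].
\label{eq:rank}
\end{equation}
Permuting the particles permutes the vectors $\bm u_i=(u_i^1,\dots,u_i^d)$ in the same way. For each $a$, a particle with the smallest $x^a$ has $u^a=0$.

If $x_i^a-x_j^a\ge\ell$, then every term of $u_i^a$ is at least the corresponding term of $u_j^a$, and the term belonging to particle $j$ is larger by $1$. By Eq.~\eqref{eq:ellbound}, any two particles differ by at least $\ell$ in some coordinate. This gives the hard-core property
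\begin{equation}
\max_a|u_i^a-u_j^a|\ge1\qquad(i\ne j).
\label{eq:hardcore}
\end{equation}

\emph{Signature encoders from shifted lattices---}
For a shift $t\in(0,1)$, give particle $i$ the \emph{address}
\begin{equation}
\bm c_i(t)=\big(\lfloor u_i^1-t\rfloor,\dots,\lfloor u_i^{d-1}-t\rfloor,\ u_i^d\big).
\label{eq:address}
\end{equation}
We call its first $d-1$ entries the \emph{column} of the particle. Two particles in the same column differ by less than $1$ in each of $u^1,\dots,u^{d-1}$. By Eq.~\eqref{eq:hardcore}, they differ by at least $1$ in $u^d$. The addresses are therefore distinct, and lexicographic comparison defines a total order $\prec_t$ on the particles. Its Jordan--Wigner sign is
\begin{equation}
s(t)=(-1)^{\#\{(i,j)\,:\ i<j,\ j\prec_t i\}}.
\label{eq:jw}
\end{equation}
This is the signature of the permutation that sorts the addresses, so it is antisymmetric in $\bm R$.

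For an integer $Q\ge1$, consider the shifts $t_k=(k-\tfrac12)/Q$ with $k=1,\dots,Q$. The weight of particle $i$ in lattice $k$ is
\begin{equation}
b_{ik}=\prod_{a=1}^{d-1}\theta\big(2Q\,\mathrm{dist}(u_i^a-t_k,\mathbb Z)\big)\in[0,1].
\label{eq:weight}
\end{equation}
It vanishes when the particle lies on a wall. Say that the coordinate $u_i^a$ \emph{spoils} lattice $k$ if its factor in Eq.~\eqref{eq:weight} is less than $1$. This happens exactly when its fractional part lies in the open interval $\big((k-1)/Q,\,k/Q\big)$. Thus each coordinate spoils at most one lattice, and a coordinate equal to zero spoils none.

Now take $Q=K$ and define
\begin{equation}
\hat\eta_k=s(t_k)\prod_{i=1}^Nb_{ik},\qquad \eta_k=\ell^{\,p+1}\hat\eta_k ,
\label{eq:eta}
\end{equation}
with $\bm\eta=\bm0$ at collisions. Each $\eta_k$ is antisymmetric. At most $(d-1)(N-1)=K-1$ of the coordinates $u_i^a$ with $a<d$ are nonzero, so some lattice is not spoiled at all. Therefore $\max_k|\hat\eta_k|=1$ everywhere on $\mathcal F$. Together with Eq.~\eqref{eq:ellbound}, this gives the bounds in part (ii).

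\emph{Symmetric features from smooth sorting---}
Points in two or more dimensions cannot be sorted continuously into a list of length $N$ \cite{dym2024}. They can, however, be placed continuously into a list of length $O(N)$, if entries are allowed to repeat and to fade out.

Use Eq.~\eqref{eq:weight} again, now with only $Q=d$ lattices. The $d-1$ coordinates of a single particle spoil at most $d-1$ of them, so each particle $i$ has $b_{ik}=1$ for some $k$. In lattice $k$, line the particles up in the order $\prec_{t_k}$ and give particle $i$ the open interval $(\mu_{ik},\mu_{ik}+b_{ik})$, where
\begin{equation}
\mu_{ik}=\sum_{j\prec_{t_k}i}b_{jk}\in[0,N-1].
\end{equation}
For fixed $k$ these intervals are disjoint. A \emph{slot} is a pair $\alpha=(k,q)$ with $q\in\{\tfrac12,1,\tfrac32,\dots,N-\tfrac12\}$, so there are $d(2N-1)$ slots. Particle $i$ occupies slot $\alpha$ with weight
\begin{equation}
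P_{\alpha i}=\theta\big(4(q-\mu_{ik})\big)\,\theta\big(4(\mu_{ik}+b_{ik}-q)\big).
\label{eq:slot}
\end{equation}

This weight vanishes unless $q$ lies in the interval of particle $i$, so \emph{each slot holds at most one particle}. If $b_{ik}=1$, the closed interval $[\mu_{ik}+\tfrac14,\mu_{ik}+\tfrac34]$ contains an allowed value of $q$, and there $P_{\alpha i}=1$. Hence \emph{each particle fully occupies at least one slot}. The symmetric features are the pooled vectors
\begin{equation}
\bm\xi_\alpha=\ell^{\,p+1}\sum_{i=1}^NP_{\alpha i}\,(1,\bm r_i)\in\mathbb R^{1+d},
\label{eq:xi}
\end{equation}
with $\bm\xi=\bm0$ at collisions.

Whenever the first entry of $\bm\xi_\alpha$ is positive, dividing the other $d$ entries by it returns the position of a particle. Every particle is returned in this way. Sorting these $O(N)$ positions and deleting repetitions recovers the configuration, which proves part (iii).

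\emph{Smoothness---}
The construction uses discontinuous orderings, so we must check that they leave no trace in the result. Fix $Q$ and $k$. For each possible column $\bm n\in\{-1,\dots,N\}^{d-1}$, put $y_a=u^a-t_k-n_a$ and
\begin{equation}
B_{\bm n}(\bm u)=\prod_{a=1}^{d-1}\theta(2Qy_a)\,\theta\big(2Q(1-y_a)\big).
\end{equation}
Then $B_{\bm n}(\bm u_i)$ equals $b_{ik}$ if $\bm n$ is the column of particle $i$, and vanishes otherwise. Also define
\begin{equation}
g_{\bm n\bm n'}(\bm u,\bm u')=
\begin{cases}
1,&\bm n\text{ precedes }\bm n',\\
\theta(u'^d-u^d),&\bm n=\bm n',\\
0,&\bm n\text{ follows }\bm n'.
\end{cases}
\end{equation}
Suppose that $\bm n$ and $\bm n'$ are the columns of distinct particles $i$ and $j$. By Eq.~\eqref{eq:hardcore}, $g_{\bm n\bm n'}(\bm u_i,\bm u_j)$ is then $1$ if $i\prec_{t_k}j$ and $0$ otherwise. Consequently
\begin{equation*}
\hat\eta_k=\sum_{\bm n_1,\dots,\bm n_N}\prod_iB_{\bm n_i}(\bm u_i)
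\prod_{i<j}\big[2g_{\bm n_i\bm n_j}(\bm u_i,\bm u_j)-1\big],
\end{equation*}
since only the term with the true columns can be nonzero. Similarly,
\begin{align*}
P_{\alpha i}&=\sum_{\bm n}\theta\big(4(q-\nu_{\bm n})\big)\,
\theta\big(4(\nu_{\bm n}+B_{\bm n}(\bm u_i)-q)\big),\\
\nu_{\bm n}&=\sum_{j\ne i}\sum_{\bm n'}B_{\bm n'}(\bm u_j)\,g_{\bm n'\bm n}(\bm u_j,\bm u_i).
\end{align*}
Here the true column of particle $i$ has $\nu_{\bm n}=\mu_{ik}$, and every other term has the form $\theta(y)\theta(-y)=0$. These expansions are never evaluated. They show that $\hat\eta_k$ and $P_{\alpha i}$ are $C^p$ functions of $(\bm u_1,\dots,\bm u_N)$, defined on all of $\mathbb R^{dN}$. Hence $\bm\eta$ and $\bm\xi$ are $C^p$ on $\mathcal F$.

It remains to treat collisions. In this paragraph $\partial^n$ is any derivative in $\bm R$ of order $n\le p$, and constants may depend on $N$. We have $\partial^nD_e=O(D_e^{1-n})$. The inner cutoff in Eq.~\eqref{eq:omega} varies only where $1\le D_e/D_f\le2$, so $\partial^n\omega_e=O(\delta^{-n})$. Only pairs with $D_e\le2\delta$ contribute to Eq.~\eqref{eq:ell} and its derivatives, and its denominator $\sum_e\omega_e$ is at least $1$. Thus $\partial^n\ell=O(\delta^{1-n})$. A term of Eq.~\eqref{eq:rank} varies only where $|x_i^a-x_j^a|\le\ell$, so $\partial^nu_i^a=O(\delta^{-n})$. Since the $\bm u_i$ stay in a fixed cube, the chain rule gives the same bound for $\hat\eta_k$ and $P_{\alpha i}$. On bounded sets, therefore,
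\begin{equation}
\partial^n\bm\eta,\ \partial^n\bm\xi=O(\delta^{\,p+1-n}).
\end{equation}
At distance $h$ from a collision, $\delta\le2h$. So each derivative of order $n<p$, extended by zero, is $O(h^2)$ and has zero derivative at the collision. Each derivative of order $p$ tends to zero there. By induction on $n$, the extensions by zero are $C^p$. This proves part (i) and completes part (ii).

\emph{Evaluation in one sweep---}
We now prove part (iv). A lexicographic sort of the $\bm r_i$ detects collisions, in which case the output is zero. Otherwise we proceed in four steps, each costing $O(N\log N)$.

First, we find $\delta$ and all pairs with $D_e<2\delta$. The open balls of radius $\delta/2$ around the particles are disjoint, so each particle has fewer than $5^d$ others within distance $2\delta$. There are thus $O(N)$ such pairs, and they occur among the $5^d$ nearest neighbors of each particle. In fixed dimension, any fixed number of nearest neighbors of each of $N$ points can be found in a total of $O(N\log N)$ operations \cite{callahan1995}. Only these pairs can have $\omega_e\ne0$. Only they enter the corresponding sums in Eq.~\eqref{eq:omega}, because a term vanishes unless $D_f<D_e$.

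Second, we evaluate Eqs.~\eqref{eq:omega}, \eqref{eq:ell} and \eqref{eq:rank}. This requires $O(N)$ sums of the form $\sum_j\theta(\beta+\gamma y_j)$ with $\gamma>0$. The list $(y_j)$ is one of $d+1$ lists of length $O(N)$, namely $(1/D_f)$ or $(-x_j^a)$. Sort each list, and store the partial sums of $y_j^n$ for $0\le n\le2p+1$. For given $\beta$ and $\gamma$, the summand is $0$, then a polynomial of degree $2p+1$ in $y_j$, and then $1$, on three consecutive ranges of $j$. Two binary searches locate the ranges, and the partial sums give the total in $O(1)$ further operations.

Third, we compute the weights and $\bm\xi$. Since $0\le u_i^a<N$, binary search finds the integer part of each coordinate and the lattice it spoils, if any. Set all $K$ products $\prod_ib_{ik}$ in Eq.~\eqref{eq:eta} to $1$, and let each coordinate multiply the one product that it affects. For $\bm\xi$, sort the addresses in each of the $d$ lattices and accumulate $\mu_{ik}$. Each particle contributes to at most two slots per lattice.

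Fourth, we compute the $K$ signs. Sorting each lattice separately would cost $N^2\log N$, so we sort only the first. Store the keys $(\bm c_i(t_1),i)$ in a balanced search tree with subtree sizes, which supports insertion, deletion and rank queries in $O(\log N)$ operations \cite{clrs}. The cycle decomposition of the sorting permutation gives $s(t_1)$.

Now increase $t$. If $u_i^a$ has fractional part $z$, then $\lfloor u_i^a-t\rfloor$ equals $\lfloor u_i^a\rfloor$ for $0<t\le z$, and is smaller by $1$ for $z<t<1$. Each coordinate therefore causes at most one \emph{hop}, between the shifts satisfying $t_k\le z<t_{k+1}$. There are at most $(d-1)N$ hops in the whole sweep, and we sort them by $z$. To pass from $t_k$ to $t_{k+1}$, perform the intervening hops one at a time, deleting the old key of the particle and inserting the new one. If its rank changes from $n$ to $n'$, it has passed $|n-n'|$ other particles, whose mutual order is unchanged. The update is
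\begin{equation}
s\ \longrightarrow\ (-1)^{n-n'}s .
\end{equation}
The label $i$ in the key breaks any ties that arise between individual hops. It has no effect at the shifts $t_k$, where all addresses are distinct. The sweep thus returns every $s(t_k)$ in $O(N\log N)$ operations. This completes the proof of Theorem~\ref{thm:main}.

\emph{Universal approximation---}
We next show that these features suffice for universality, and that away from collisions they lose no regularity.

\begin{theorem}\label{thm:universal}
Let $\bm\xi$ and $\bm\eta$ be as in Theorem~\ref{thm:main}.

(a) If $\psi$ is antisymmetric, of class $C^n$ with $0\le n\le p$, and compactly supported in $\mathcal F$, then Eq.~\eqref{eq:ansatz} holds exactly with $C^n$ readouts $\rho_k:\mathbb R^m\to\mathbb C$.

(b) If $\Omega\subset\mathbb R^d$ is compact, every continuous antisymmetric function on $\Omega^N$ is a uniform limit of functions of the form \eqref{eq:ansatz} whose readouts are feedforward networks.
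\end{theorem}

For part (a), define on $\mathcal F$
\begin{equation}
\phi_k=\frac{\psi\,\eta_k}{\sum_l\eta_l^2},\qquad\text{so that}\qquad\psi=\sum_k\phi_k\eta_k .
\label{eq:phi}
\end{equation}
Each $\phi_k$ is symmetric and $C^n$, and we must express it through $\bm\xi$. Write a point $\bm y\in\mathbb R^m$ slot by slot as $(y^0_\alpha,\bm y_\alpha)$. For an $N$-tuple of slots $A=(\alpha_1,\dots,\alpha_N)$, let $O_A$ be the open set on which all $y^0_{\alpha_i}$ are positive and the $N$ points
\begin{equation}
\bm R_A(\bm y)=\big(\bm y_{\alpha_1}/y^0_{\alpha_1},\dots,\bm y_{\alpha_N}/y^0_{\alpha_N}\big)
\end{equation}
are distinct. Because each slot holds at most one particle, $\bm R_A(\bm\xi(\bm R))$ is a permutation of $\bm R$ whenever $\bm\xi(\bm R)\in O_A$. Because each particle occupies a slot, the sets $O_A$ cover $\bm\xi(\mathcal F)$.

Choose smooth functions $\chi_A$, compactly supported in $O_A$, whose sum is $1$ on the compact set $\bm\xi(\operatorname{supp}\psi)$. Then
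\begin{equation}
\rho_k(\bm y)=\sum_A\chi_A(\bm y)\,\phi_k\big(\bm R_A(\bm y)\big)
\end{equation}
is $C^n$ on $\mathbb R^m$. On $\mathcal F$ we have $\rho_k(\bm\xi)=\phi_k\sum_A\chi_A(\bm\xi)=\phi_k$, since $\phi_k$ vanishes outside $\operatorname{supp}\psi$. At collisions both sides of Eq.~\eqref{eq:ansatz} are zero. This proves (a).

For part (b), extend the target to a compactly supported continuous function on $\mathbb R^{dN}$ and antisymmetrize it. The result $\psi$ is uniformly continuous and vanishes at collisions. Hence $\psi\,\theta(\delta/\epsilon-1)$ converges uniformly to $\psi$ as $\epsilon\to0$. Part (a) with $n=0$ represents each of these functions with continuous readouts. Networks with one hidden layer and a continuous nonpolynomial activation approximate those readouts uniformly on the compact set $\bm\xi(\Omega^N)$ \cite{pinkus}. Since $\bm\eta$ is bounded on $\Omega^N$, part (b) follows.

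Part (b) also covers electrons with spin in a periodic cell. One replaces each periodic coordinate by a cosine and a sine, and treats spin as one more coordinate; this only changes the fixed value of $d$. Learnable Slater determinants can be appended to the cores without losing universality.

Equation~\eqref{eq:phi} has a further consequence. Suppose that an antisymmetric $\psi$ can be evaluated in $T$ operations. Given only $\bm\xi(\bm R)$ with $\bm R\in\mathcal F$, we recover a permutation of $\bm R$ and evaluate Eq.~\eqref{eq:phi} there. This yields all the symmetric factors in $T+O(N\log N)$ operations. Conversely, an algorithm for the factors gives one for $\psi$ with $O(N\log N)$ further operations. Passing between a fermionic wavefunction and its symmetric factors therefore changes the cost by at most an \emph{additive} $O(N\log N)$. This is a statement about algorithms with comparisons; it does not bound the size of a feedforward readout.

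\emph{Optimality---}
Neither ingredient can be computed asymptotically faster, however it is chosen.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for large $N$, evaluating any signature encoder on $\mathbb R^{dN}$ takes at least $cN\log N$ operations in the worst case. The same holds for any symmetric map that distinguishes collision-free configurations up to permutation.
\end{theorem}

This follows from Ben-Or's theorem \cite{benor1983}: an algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $C$ connected components has depth at least $c_1\log C-c_2N$, for absolute constants $c_1,c_2>0$. For fixed $N$, an algorithm with $T$ operations unrolls into such a tree. It writes at most $T$ outputs, so comparing them with given constants leaves the depth $O(T)$.

Place the particles on the first axis, at $x_1,\dots,x_N$. For an encoder, the set $\{\bm\eta\ne\bm0\}$ consists of the tuples with distinct entries, and has $N!$ components. For a symmetric map as in the theorem, the level set through $(1,\dots,N)$ contains all $N!$ permutations of that tuple as isolated points. In both cases $\log C\ge\log N!$, and the theorem follows.

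\emph{Comparison with other fermionic neural networks---}
The closest earlier constructions are the projected Vandermonde cores of Refs.~\cite{ye2024,fu2026} and the sorted projections of Dym, Lu and Mizrachi \cite{dym2025}. Both evaluate order $N$ projections of all the particles. A sortlet \cite{sortlet} costs $O(N\log N)$, but it is a single real core, and so has zeros away from collisions when $d\ge2$. To our knowledge, Eq.~\eqref{eq:eta} is the first signature encoder for $d\ge3$ with subquadratic cost.

Carleo and Rossi \cite{carleo2026} proved that, for $d\le3$, one complex Vandermonde core is complete in the Sobolev space $H^1$, and two are complete in $H^2$. Cores of nearly linear cost were therefore already available in those norms. In three dimensions their cores have common zeros in $\mathcal F$, so they give neither uniform approximation nor Eq.~\eqref{eq:phi} at every collision-free configuration.

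On the symmetric side, nearly linear cost is not new by itself. In the plane, $O(\log N\log\log N)$ suitably chosen sorted projections determine an $N$-point set, and order $\log N$ are necessary \cite{matousek2008}; Ref.~\cite{lester2026} studies the question in general dimension. Equation~\eqref{eq:xi} adds linear width, differentiability, an explicit inverse and the optimal operation count. In exchange it identifies all collision configurations with one another, which is harmless for fermions.

Several of our tools are borrowed. Families of shifted grids, of which each point spoils only a few, go back to Kolmogorov and Ostrand \cite{kolmogorov1957,ostrand1965}. Weights that vanish where an ordering becomes ambiguous appear in weighted frames \cite{dym2024} and sortlets \cite{sortlet}. Smoothed ranks are standard in machine learning \cite{qin2010}. The new step is to combine these with Jordan--Wigner signs, so that the whole family of orderings is generated by $O(N)$ single-particle hops.

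Some questions remain. We have not determined the smallest possible number of cores. Our operation counts assume exact arithmetic, and our cores vary on lengths that shrink with $N$; we have not tested how well they train. What is settled is the cost of the fixed features that make Fermi Sets uniformly universal. In every fixed dimension it is, up to a constant factor, the cost of sorting $N$ numbers.

\begin{thebibliography}{99}

\bibitem{pfau2020}
D.~Pfau, J.~S.~Spencer, A.~G.~de~G.~Matthews, and W.~M.~C.~Foulkes,
``Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks,''
Phys.\ Rev.\ Research \textbf{2}, 033429 (2020).

\bibitem{hermann2020}
J.~Hermann, Z.~Sch\"atzle, and F.~No\'e,
``Deep-neural-network solution of the electronic Schr\"odinger equation,''
Nat.\ Chem.\ \textbf{12}, 891--897 (2020).

\bibitem{psiformer}
I.~von~Glehn, J.~S.~Spencer, and D.~Pfau,
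``A self-attention ansatz for ab-initio quantum chemistry,''
arXiv:2211.13672 (2022).

\bibitem{pang2022}
T.~Pang, S.~Yan, and M.~Lin,
``$O(N^2)$ universal antisymmetry in fermionic neural networks,''
arXiv:2205.13205 (2022).

\bibitem{ye2024}
H.~Ye, R.~Li, Y.~Gu, Y.~Lu, D.~He, and L.~Wang,
``$\widetilde O(N^2)$ representation of general continuous anti-symmetric function,''
arXiv:2402.15167 (2024).

\bibitem{sortlet}
J.~Richter-Powell, L.~Thiede, A.~Aspuru-Guzik, and D.~Duvenaud,
``Sorting out quantum Monte Carlo,''
arXiv:2311.05598 (2023).

\bibitem{dym2025}
N.~Dym, J.~Lu, and M.~Mizrachi,
``Bi-Lipschitz ansatz for anti-symmetric functions,''
arXiv:2503.04263 (2025).

\bibitem{fu2025}
L.~Fu,
``A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one),''
arXiv:2510.11431 (2025).

\bibitem{fu2026}
L.~Fu,
``Fermi Sets: Universal and interpretable neural architectures for fermions,''
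arXiv:2601.02508 (2026).

\bibitem{dym2024}
N.~Dym, H.~Lawrence, and J.~W.~Siegel,
``Equivariant frames and the impossibility of continuous canonicalization,''
in \emph{Proc.\ ICML 2024}, arXiv:2402.16077.

\bibitem{callahan1995}
P.~B.~Callahan and S.~R.~Kosaraju,
``A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields,''
J.\ ACM \textbf{42}, 67--90 (1995).

\bibitem{clrs}
T.~H.~Cormen, C.~E.~Leiserson, R.~L.~Rivest, and C.~Stein,
\emph{Introduction to Algorithms}, 3rd ed.\ (MIT Press, 2009), Sec.~14.1.

\bibitem{pinkus}
A.~Pinkus,
``Approximation theory of the MLP model in neural networks,''
Acta Numerica \textbf{8}, 143--195 (1999).

\bibitem{benor1983}
M.~Ben-Or,
``Lower bounds for algebraic computation trees,''
in \emph{Proc.\ 15th ACM Symposium on Theory of Computing}, 80--86 (1983).

\bibitem{carleo2026}
G.~Carleo and R.~Rossi,
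``A fixed universal determinant is variationally complete for continuum fermions,''
arXiv:2608.14476 (2026).

\bibitem{matousek2008}
J.~Matou\v{s}ek, A.~P\v{r}\'{\i}v\v{e}tiv\'y, and P.~\v{S}kovro\v{n},
``How many points can be reconstructed from $k$ projections?''
SIAM J.\ Discrete Math.\ \textbf{22}, 1605--1623 (2008).

\bibitem{lester2026}
C.~G.~Lester and R.~H.~S{\o}rensen,
``How many sorted projections determine any $n$ points in $k$ dimensions?''
arXiv:2611.06470 (2026).

\bibitem{kolmogorov1957}
A.~N.~Kolmogorov,
``On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition,''
Dokl.\ Akad.\ Nauk SSSR \textbf{114}, 953--956 (1957).

\bibitem{ostrand1965}
P.~A.~Ostrand,
``Dimension of metric spaces and Hilbert's problem 13,''
Bull.\ Amer.\ Math.\ Soc.\ \textbf{71}, 619--622 (1965).

\bibitem{qin2010}
T.~Qin, T.-Y.~Liu, and H.~Li,
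``A general approximation framework for direct optimization of information retrieval measures,''
Inf.\ Retrieval \textbf{13}, 375--397 (2010).

\end{thebibliography}

\end{document}
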